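\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}

\begin{document}
\title{The Exact Worst-Case Rate of Signum-Accelerated Distributed Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signum-based gradient dynamics allocate a fixed resource over a switching network and meet the demand at all times. They are known to converge over uniformly-connected networks. In this paper, we determine how fast. For $n$ agents and condition number $\kappa$, the cost residual after $r$ connectivity windows is $O\bigl((1-\frac4\kappa\sin^2\frac{\pi}{2n+2})^r\bigr)$. The leading term $\pi^2/(\kappa n^2)$ of this rate is optimal, including its constant, as $n$ and $\kappa$ grow. For twice continuously differentiable costs with positive curvature, we characterize the worst-case asymptotic factor exactly. It depends only on the curvatures at the optimizer, and not on the gain, the link strength, or the two signum exponents. It equals $\cos^2(\pi/n)$ for equal curvatures and is never smaller. We also remove strict convexity from the convergence theorem and replace uniform connectivity by a necessary and sufficient condition.
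\end{abstract}
\begin{IEEEkeywords}
Distributed allocation, switching networks, convergence rate, graph theory
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{haring} a fixed resource at least cost is the basic task in economic dispatch, processor scheduling, and bandwidth assignment \cite{ho,xiao,cherukuri}. In these applications the demand has to be met while the algorithm is still running. Links also fail and recover, so the network may be connected only in the union over a window of time. This paper asks how many such windows a signum-accelerated algorithm needs.

Existing methods are either dual or primal. Dual methods such as \cite{banjac,aybat} meet the demand in the limit. Primal methods move resource along the links and meet it at all times \cite{ho,xiao,cherukuri,lakshmanan,doan}. Doostmohammadian and Aghasi \cite{source}, following \cite{fast,first}, accelerate the primal dynamics with the signed powers used in finite-time consensus \cite{wang}. Their main theorem gives convergence for strictly convex costs over uniformly-connected networks, with no rate. The rate in \cite[Remark~2]{first} requires a connected network. Later work treats sector-bounded nonlinearities \cite{scl,pequito}, a class that excludes signed powers, or studies the tuning of the exponents by simulation \cite{learning}. The closest quantitative result we know is due to Doan and Olshevsky \cite{doan}. Their discrete-time gradient balancing protocol multiplies the residual by at most $1-1/(4\kappa n^2)$ per window. For linear averaging, quadratic upper bounds appear in \cite{nedic,chazelle} and a quadratic lower bound in \cite{olshevsky}. Deterministic pairwise averaging is studied in \cite{liu,shi}, and integral connectivity conditions for consensus in \cite{hendrickx,martin}.

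This work keeps the dynamics of \cite{source} and strengthens its main theorem in three ways. (i) Convergence holds for all differentiable convex costs that admit an optimizer if and only if every cut has infinite total weight (Theorem~\ref{thm_conv}). (ii) Over uniformly-connected networks, an explicit global rate holds with no upper bound on the weights and no dwell time (Theorem~\ref{thm_rate}). Near the optimizer and for large $n$, the guaranteed decrease per window is $4\pi^2$ times that of \cite{doan}, and for every $\kappa$ it is optimal up to a factor $1+O(1/n)$. The order $\kappa n^2$ is that of \cite{doan}, whose protocol uses only gradient steps. In discrete time, our constant is obtained with exact pairwise minimization. (iii) The worst-case asymptotic factor is determined exactly (Theorems~\ref{thm_exact} and~\ref{thm_value}). In particular, no tuning changes it, and no tuning gives finite-time convergence over all uniformly-connected networks.

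The idea of sorting the agents and following the cuts of the sorted order is taken from \cite{nedic,doan,hendrickx,martin}. The sharp constant comes from a new dissipation inequality for the sorted system (Lemma~\ref{lem_key}). The proof of Theorem~\ref{thm_exact} adapts the extremal norm construction of Rota and Strang \cite{rota}.

\section{Problem Formulation and Preliminaries}
\textbf{Notation:} There are $n\ge3$ agents. We write $\|\cdot\|$ for the Euclidean norm, $\mb 1_n$ for the vector of ones, $u_+=\max\{u,0\}$, and
\[
\lambda_m=4\sin^2\frac{\pi}{2m}.
\]
A \emph{cut} is a nonempty proper subset $S$ of the agents. Statements about time derivatives hold almost everywhere.

\textbf{Problem:} The allocation problem is
\begin{equation}\label{eq_prob}
\min_{\mb x}\ F(\mb x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad \mb 1_n^\top\mb x=b .
\end{equation}
Throughout, each $f_i:\mathbb R\to\mathbb R$ is convex and differentiable, and an optimizer $\mb x^*$ exists. Smooth penalties for box constraints may be included in $f_i$. The marginal costs are $y_i=f_i'(x_i)$, with mean $\bar y$. We put
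\[
E=F(\mb x)-F(\mb x^*),\qquad V=\sum_i(y_i-\bar y)^2,\qquad R=\max_iy_i-\min_iy_i .
\]
For the rate estimates we assume that, for some $0\le\mu\le L$ with $L>0$,
\begin{equation}\label{eq_curv}
\mu\le\frac{f_i'(u)-f_i'(v)}{u-v}\le L\qquad(u\ne v).
\end{equation}
If $\mu>0$, the condition number is $\kappa=L/\mu$. By Lemma~\ref{lem_mono} below, \eqref{eq_curv} is needed only within distance $\|\mb x(0)-\mb x^*\|_1$ of $x_i^*$.

\begin{lem}\label{lem_kkt}
A feasible point is optimal if and only if all its marginal costs are equal. Every feasible $\mb x$ satisfies $E\le\sqrt V\,\|\mb x-\mb x^*\|$. Under \eqref{eq_curv} with $\mu>0$, it also satisfies $\frac\mu2\|\mb x-\mb x^*\|^2\le E\le V/(2\mu)$.
\end{lem}
\begin{proof}
The first claim is the KKT condition. Since $\mb 1_n^\top(\mb x-\mb x^*)=0$, expansion at $\mb x$ gives $E\le(\mb y-\bar y\mb 1_n)^\top(\mb x-\mb x^*)-\frac\mu2\|\mb x-\mb x^*\|^2$, with $\mu=0$ for general convex costs. This yields both upper bounds. Expansion at $\mb x^*$ gives the lower bound.
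\end{proof}
We denote the common marginal cost at $\mb x^*$ by $\nu$.

\section{The Rate of the Accelerated Algorithm}
Let the link weights $W_{ij}(t)=W_{ji}(t)\ge0$ be locally integrable. The dynamics of \cite{source} is
\begin{equation}\label{eq_dyn}
\dot x_i=-\eta\sum_jW_{ij}(t)\,\phi(y_i-y_j),\qquad \phi(u)=\operatorname{sign}(u)\bigl(|u|^\alpha+|u|^\beta\bigr),
\end{equation}
where $\eta>0$, $0<\alpha<1<\beta$, and $\mb x(0)$ is feasible. Solutions are understood in the sense of Carath\'eodory, and the results apply to every solution.

The weight of a cut is $w_S(t)=\sum_{i\in S,j\notin S}W_{ij}(t)$. We call the network \emph{uniformly connected} if there are $\delta>0$ and times $0=t_0<t_1<\cdots\to\infty$ such that
\begin{equation}\label{eq_uc}
\int_{t_r}^{t_{r+1}}w_S(t)\,dt\ge\delta\qquad\text{for every cut $S$ and every $r$.}
\end{equation}
This holds if the union graph over each window $[t_r,t_{r+1}]$ is connected and its links have weights and activation times bounded below. Theorem~\ref{thm_conv} shows that some lower bound on the weights is necessary. We write $E_r,V_r,R_r$ for the values of $E,V,R$ at $t_r$.

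It is convenient to work with a larger class of curves. An absolutely continuous curve with a feasible initial point is \emph{downhill} if
\begin{equation}\label{eq_down}
\dot x_i=-\sum_jJ_{ij},\qquad J_{ij}=\omega_{ij}(t)(y_i-y_j),\qquad\omega_{ij}=\omega_{ji}\ge0,
\end{equation}
with locally integrable flows $J_{ij}$. Solutions of \eqref{eq_dyn} are downhill. So is the operation of \emph{balancing} a pair, in which resource moves at constant speed from the agent with the higher marginal cost to the other until their marginal costs agree.

\begin{lem}\label{lem_mono}
A downhill curve is feasible at all times and satisfies $-\dot F=\sum_{i<j}J_{ij}(y_i-y_j)\ge0$. For every optimizer $\mb x^*$, the distance $\|\mb x(t)-\mb x^*\|_1$ is non-increasing.
\end{lem}
\begin{proof}
The first two claims follow from $J_{ij}=-J_{ji}$. By feasibility, $\|\mb x-\mb x^*\|_1=2\sum_i(x_i-x_i^*)_+$. Its derivative is $-2\sum_{i\in A,j\notin A}J_{ij}$, where $A=\{i:x_i>x_i^*\}$. Each of these flows is nonnegative because $y_i\ge\nu\ge y_j$.
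\end{proof}
In particular, solutions of \eqref{eq_dyn} are bounded and exist for all $t\ge0$.

At each time, list the agents as $i_1,\dots,i_n$ by non-increasing marginal cost, breaking ties by index. Define the sorted values, their gaps, and the flows across the gaps by
\[
z_k=y_{i_k},\qquad g_k=z_k-z_{k+1},\qquad q_k=\sum_{l\le k<l'}J_{i_li_{l'}}\ge0,
\]
with $q_0=q_n=0$. By continuity, the \emph{top set} $\{i_1,\dots,i_k\}$ is constant on any time interval on which $g_k>0$.

\begin{lem}\label{lem_sort}
Along a downhill curve, $\dot x_{i_k}=q_{k-1}-q_k$ and $-\dot F=\sum_{k=1}^{n-1}q_kg_k$. Under \eqref{eq_curv},
\begin{equation}\label{eq_sort}
\dot z_k=a_k(t)(q_{k-1}-q_k)\qquad\text{for some }a_k(t)\in[\mu,L],
\end{equation}
so $z_1$ is non-increasing and $z_n$ is non-decreasing.
\end{lem}
\begin{proof}
Antisymmetry gives $\sum_{l\le k}\dot x_{i_l}=-q_k$. Summation by parts in $\dot F=\sum_kz_k\dot x_{i_k}$ gives the second identity. Under \eqref{eq_curv}, all $y_i$ and $z_k$ are absolutely continuous, and difference quotients show that $\dot y_i$ is $\dot x_i$ times a number in $[\mu,L]$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence $\dot z_k=\dot y_{i_k}$.
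\end{proof}

The next lemma bounds from below the cost decrease needed to bring every gap down to its minimum, in any order. For $\mb p\in\mathbb R^{n-1}$ with $\mb p\ge0$, put $p_0=p_n=0$ and
\[
N(\mb p)=\sum_{k=1}^n\max\{p_{k-1},p_k\}^2\ \ge\ \|\mb p\|^2 .
\]

\begin{lem}\label{lem_key}
Assume \eqref{eq_curv}. For a downhill curve on $[\tau,\tau']$, let $\epsilon_k=\min_{[\tau,\tau']}g_k$ and $h_k(t)=g_k(t)-\epsilon_k$. Then, for every $\mb p\ge0$,
\[
\int_\tau^{\tau'}\sum_{k=1}^{n-1}q_kh_k\,dt\ \ge\ \mb p^\top\mb h(\tau)-\frac L2N(\mb p).
\]
\end{lem}
\begin{proof}
For $U\subseteq\{1,\dots,n-1\}$ define
\[
\Psi_U(\mb h)=\max\Bigl\{\mb p^\top\mb h-\frac L2N(\mb p):\ \mb p\ge0,\ p_k=0\text{ for }k\notin U\Bigr\}.
\]
The maximum is attained. The function $\Psi_U$ is finite and convex, hence locally Lipschitz. If $\mb h\ge0$, every maximizer $\mb p$ satisfies
\begin{equation}\label{eq_opt}
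L(p_k-p_{k-1})_++L(p_k-p_{k+1})_+\le h_k\qquad(1\le k<n).
\end{equation}
This is clear if $p_k=0$. Otherwise, let $m\in\{0,1,2\}$ count the neighbors $p_{k-1},p_{k+1}$ that are strictly smaller than $p_k$. Lowering $p_k$ by a small $\theta>0$ changes the objective by $\theta(Lmp_k-h_k)+O(\theta^2)$. Thus $Lmp_k\le h_k$, which implies \eqref{eq_opt}.

Fix a time $t$ at which \eqref{eq_sort} holds and $\Psi_U(\mb h(\cdot))$ is differentiable, and let $\mb p$ be a maximizer for $\mb h(t)$. The same $\mb p$ is admissible at later times. Therefore
\begin{align*}
\frac d{dt}\Psi_U(\mb h)\ \ge\ \mb p^\top\dot{\mb h}
&=\sum_{k=1}^n(p_k-p_{k-1})\,a_k\,(q_{k-1}-q_k)\\
&=-\sum_{k=1}^{n-1}q_k\bigl[a_k(p_k-p_{k-1})+a_{k+1}(p_k-p_{k+1})\bigr]\ \ge\ -\sum_{k=1}^{n-1}q_kh_k .
\end{align*}
The last step uses $q_k\ge0$, $0\le a_k\le L$, and \eqref{eq_opt}.

If $h_k=0$, then $\Psi_U(\mb h)=\Psi_{U\setminus\{k\}}(\mb h)$, because replacing $p_k$ by zero preserves $\mb p^\top\mb h$ and does not increase $N$. Start with $U=\{1,\dots,n-1\}$ and remove each index $k$ at a time when $h_k$ vanishes. The value $\Psi_U(\mb h)$ does not jump at the removals, and it ends at $\Psi_\emptyset=0$. Integrating the differential inequality between removals proves the lemma.
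\end{proof}

We will choose $\mb p$ proportional to the vector $\mb s$ of partial sums
\begin{equation}\label{eq_s}
s_k=\sum_{l\le k}(z_l-\bar y),\qquad\text{for which}\quad s_0=s_n=0,\quad 2s_k-s_{k-1}-s_{k+1}=g_k .
\end{equation}

\begin{lem}\label{lem_spec}
For every $\Lambda>0$, $\ \max_{\mb p\ge0}\bigl(\mb p^\top\mb g-\frac\Lambda2N(\mb p)\bigr)\ge\lambda_{n+1}V/(2\Lambda)$.
\end{lem}
\begin{proof}
The sequence $s_k$ is concave, hence nonnegative and unimodal, and $\mb s^\top\mb g=\sum_{k=1}^n(s_k-s_{k-1})^2=V$. Put $\tilde s_k=\max\{s_{k-1},s_k\}$ for $1\le k\le n$, and $\tilde s_0=\tilde s_{n+1}=0$. By unimodality, $\tilde s$ is the sequence $s$ with its largest term repeated once. Its squared increments therefore also sum to $V$. The $n\times n$ tridiagonal matrix with rows $(-1,2,-1)$ has least eigenvalue $\lambda_{n+1}$, so $N(\mb s)=\sum_k\tilde s_k^2\le V/\lambda_{n+1}$. Take $\mb p=(\lambda_{n+1}/\Lambda)\mb s$.
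\end{proof}

We first identify the networks over which the dynamics converges.

\begin{theorem}\label{thm_conv}
If $\int_0^\infty w_S\,dt=\infty$ for every cut $S$, then every solution of \eqref{eq_dyn} converges to an optimizer of \eqref{eq_prob}. If the integral is finite for some cut, this conclusion fails for some strongly convex quadratic costs.
\end{theorem}
\begin{proof}
For the first claim it suffices to prove $\liminf_{t\to\infty}R(t)=0$. Some limit point is then optimal by Lemma~\ref{lem_kkt}, and the solution converges to it by Lemma~\ref{lem_mono}.

Suppose instead that $R(t)\ge4n\epsilon>0$ for all large $t$. All $x_i(t)$ lie in a compact interval $K$. Choose $\theta>0$ such that each $f_i'$ varies by at most $\epsilon$ over subintervals of $K$ of length at most $\theta$. Choose a large $\tau$ with $F(\mb x(\tau))-\lim_{t\to\infty} F(\mb x(t))\le\epsilon\theta$, and an index $k$ with $g_k(\tau)\ge4\epsilon$. Let $\tau'\le\infty$ be the first later time at which $g_k=\epsilon$. On $[\tau,\tau')$ the top set $S$ is constant, and Lemma~\ref{lem_sort} gives
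\begin{equation}\label{eq_small}
\int_\tau^{\tau'}q_k\,dt\le\theta .
\end{equation}
For $i\in S$ let $u_i=\min\{u\in K:f_i'(u)\ge z_k(\tau)\}$. The function $\sum_{i\in S}(u_i-x_i)_+$ vanishes at $\tau$. Its derivative is $\sum_{i\in A,j\notin A}J_{ij}$, where $A=\{i\in S:x_i<u_i\}$. The terms with $j\in S$ are nonpositive because $y_i<z_k(\tau)\le y_j$, and the other terms sum to at most $q_k$. Hence $x_i\ge u_i-\theta$ and $y_i\ge z_k(\tau)-\epsilon$ on $[\tau,\tau')$ for all $i\in S$. Symmetrically, $y_j\le z_{k+1}(\tau)+\epsilon$ for all $j\notin S$. Thus $g_k\ge2\epsilon$ on $[\tau,\tau')$, which forces $\tau'=\infty$. Now $q_k\ge\eta\phi(\epsilon)w_S$ contradicts \eqref{eq_small}.

For the second claim, let $\int_0^\infty w_S\,dt<\infty$. Take $f_i(u)=\theta u^2/2$ and $b=|S|$, and let $\mb x(0)$ be the indicator vector of $S$. By Lemma~\ref{lem_sort}, $R(t)\le\theta$, so at most $\eta\phi(\theta)\int_0^\infty w_S\,dt$ units of resource leave $S$. For small $\theta$ this is less than the amount $|S|(1-|S|/n)$ needed to reach the optimizer.
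\end{proof}

\begin{theorem}\label{thm_rate}
Assume \eqref{eq_curv} and \eqref{eq_uc}, and put
\[
L_r=L+\frac{\min\{1,R_r^{1-\alpha}\}}{2\eta\delta}.
\]
If $\mu>0$, every solution of \eqref{eq_dyn} satisfies, for all $r\ge0$,
\begin{equation}\label{eq_rate}
E_{r+1}\le\Bigl(1-\frac{\mu\lambda_{n+1}}{L_r}\Bigr)E_r,\qquad
E_r\le M\Bigl(1-\frac{\lambda_{n+1}}\kappa\Bigr)^r,
\end{equation}
where $M$ depends only on $E_0,n,\mu,L,\alpha$, and $\eta\delta$. For any $\mu\ge0$ and $r\ge1$,
\begin{equation}\label{eq_sub}
E_r\le\frac{2L_0\,\|\mb x(0)-\mb x^*\|_1^2}{\lambda_{n+1}\,r}.
\end{equation}
\end{theorem}
\begin{proof}
If $R_r=0$, the state is optimal from $t_r$ on. Otherwise put $\theta=\min\{1,R_r^{1-\alpha}\}$, so that $\phi(u)\ge u/\theta$ on $[0,R_r]$. Apply Lemma~\ref{lem_key} on $[t_r,t_{r+1}]$, and note that $\epsilon_k\le R_r$. If $\epsilon_k>0$, the $k$th top set is one fixed cut throughout the window, so \eqref{eq_uc} gives $\int q_k\,dt\ge\eta\delta\epsilon_k/\theta$. Thus, for every $\mb p\ge0$,
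\begin{align*}
E_r-E_{r+1}&=\int\sum_kq_kh_k\,dt+\sum_k\epsilon_k\int q_k\,dt\\
&\ge\mb p^\top\mb g(t_r)-\frac L2N(\mb p)+\sum_k\Bigl(\frac{\eta\delta}\theta\epsilon_k^2-p_k\epsilon_k\Bigr)
\ \ge\ \mb p^\top\mb g(t_r)-\frac{L_r}2N(\mb p).
\end{align*}
The last step holds because each term of the sum is at least $-\theta p_k^2/(4\eta\delta)$, and $\|\mb p\|^2\le N(\mb p)$. By Lemma~\ref{lem_spec},
\begin{equation}\label{eq_drop}
E_r-E_{r+1}\ge\frac{\lambda_{n+1}V_r}{2L_r}.
\end{equation}

For $\mu>0$, Lemma~\ref{lem_kkt} now gives the first bound in \eqref{eq_rate}. Since $L_r\le L+1/(2\eta\delta)$, both $E_r$ and $R_r\le2L\sqrt{2E_r/\mu}$ decay geometrically. So $\sum_r(L_r-L)$ is bounded in terms of the stated parameters. As $\lambda_{n+1}<1$, the ratio of $1-\mu\lambda_{n+1}/L_r$ to $1-\lambda_{n+1}/\kappa$ is $1+O(L_r-L)$. The product of these ratios is bounded, which gives the second bound.

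For \eqref{eq_sub}, put $B=\|\mb x(0)-\mb x^*\|_1$. Lemmas~\ref{lem_kkt}--\ref{lem_sort} give $V_r\ge E_r^2/B^2$ and $L_r\le L_0$. As long as $E_{r+1}>0$, \eqref{eq_drop} yields $1/E_{r+1}-1/E_r\ge\lambda_{n+1}/(2L_0B^2)$. Summing over the windows completes the proof.
\end{proof}

The same argument covers a discrete-time algorithm. Unlike the Euler scheme in \cite{source}, it leaves no steady-state residual.

\begin{cor}\label{cor_pair}
Assume \eqref{eq_curv} with $\mu>0$. Balancing, one after another, any finite sequence of pairs that form a connected graph on the agents multiplies $E$ by at most $1-\lambda_{n+1}/\kappa$.
\end{cor}
\begin{proof}
Every gap $g_k$ vanishes at some time along the resulting downhill curve. Otherwise its top set would be constant, and no pair crossing that cut could have been balanced. Apply Lemma~\ref{lem_key} with all $\epsilon_k=0$, and then Lemmas~\ref{lem_spec} and~\ref{lem_kkt}.
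\end{proof}

We now turn to the exact asymptotic rate. Given $\mb c=(c_1,\dots,c_n)$ with positive entries, equip $\mathbb R^n$ with the inner product $\sum_iu_iv_i/c_i$. Let
\[
\|\mb y\|_c^2=\min_{\theta\in\mathbb R}\sum_i\frac{(y_i-\theta)^2}{c_i}
\]
be the squared distance from $\mb y$ to $\operatorname{span}(\mb 1_n)$. For a pair $e=\{i,j\}$, let $P_e$ replace both $y_i$ and $y_j$ by $(c_jy_i+c_iy_j)/(c_i+c_j)$. This map is an orthogonal projection that fixes $\mb 1_n$. A \emph{sweep} is a finite product $P=P_{e_\ell}\cdots P_{e_1}$ whose pairs form a connected graph on the agents. For equal $c_i$, these products are the complete gossip sequences of \cite{liu}. The adjoint $P^*$ is the same sweep in reverse order. With $\|P\|_c$ denoting the operator norm on $\mb 1_n^\perp$, define
\begin{equation}\label{eq_rho}
\rho(\mb c)=\sup_{P\text{ a sweep}}\|P\|_c^2 .
\end{equation}

\begin{theorem}\label{thm_exact}
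Suppose each $f_i$ is $C^2$ near $x_i^*$, with $c_i=f_i''(x_i^*)>0$. Fix any $\eta,\delta,T>0$ and $0<\alpha<1<\beta$.
\begin{itemize}
\item[(a)] Under \eqref{eq_uc}, every solution of \eqref{eq_dyn} satisfies $E_{r+1}\le(\rho(\mb c)+o(1))E_r$ as $r\to\infty$.
\item[(b)] For every sweep $P$ with $\|P\|_c>0$, there are a periodic network satisfying \eqref{eq_uc} with $t_r=rT$ and a feasible initial state for which $E_r^{1/r}\to\|P\|_c^2$.
\end{itemize}
Consequently, taking the supremum over all networks satisfying \eqref{eq_uc} and all solutions,
\[
\sup\ \limsup_{r\to\infty}E_r^{1/r}=\rho(\mb c),
\]
whatever the values of $\eta,\delta,\alpha,\beta$.
\end{theorem}
\begin{proof}
The optimizer is unique, and \eqref{eq_curv} holds near it with some $\mu>0$. By Theorem~\ref{thm_conv}, all solutions under consideration converge to it. Put $C=\operatorname{diag}(\mb c)$. The coordinates $\mb v=C(\mb x-\mb x^*)$ identify the feasible set with $\mb 1_n^\perp$ in the weighted inner product. Taylor expansion at $\mb x^*$ gives
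\begin{equation}\label{eq_equiv}
2E=(1+o(1))\|\mb v\|_c^2=(1+o(1))\|\mb y\|_c^2 .
\end{equation}

(a) Let $r$ be large and put $d=\|\mb y(t_r)\|_c$. We may assume $d>0$. All integrals below are over $[t_r,t_{r+1}]$.

We first linearize the marginal costs. By \eqref{eq_sort}, $\dot z_k\le Lq_{k-1}-\mu q_k$, and $z_k$ stays in an interval of length $R_r=O(d)$. Hence $\mu\int q_k\le L\int q_{k-1}+R_r$. Induction on $k$ gives $\int q_k=O(d)$, and so $\int\|\dot{\mb x}\|_1=O(d)$. Since $f_i''(x_i(t))\to c_i$, \eqref{eq_down} gives
\begin{equation}\label{eq_lin}
\dot{\mb y}=C\dot{\mb x}+\boldsymbol\xi,\qquad \int\|\boldsymbol\xi\|_c=o(d),\qquad
C\dot{\mb x}=\sum_{i<j}(c_i+c_j)\,\omega_{ij}\,\bigl(P_{\{i,j\}}\mb y-\mb y\bigr).
\end{equation}

Next, for a set $H$ of pairs, let $\Gamma_H(\mb y)=\sup\|P\mb y\|_c$. Here $P$ ranges over the finite products of projections $P_e$, possibly empty, whose pairs together with $H$ form a connected graph. Each $\Gamma_H$ is a seminorm bounded by $\|\cdot\|_c$, with equality if $H$ is connected. Moreover, $\Gamma_\emptyset\le\sqrt{\rho(\mb c)}\,\|\cdot\|_c$. The definition also gives, for every pair $e$,
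\begin{equation}\label{eq_gamma}
\Gamma_H(P_e\mb y)\le\Gamma_{H\cup\{e\}}(P_e\mb y)\le\Gamma_H(\mb y).
\end{equation}
At a fixed time and for small $\theta>0$, \eqref{eq_lin} expresses $\mb y+\theta C\dot{\mb x}$ as a convex combination of $\mb y$ and the vectors $P_e\mb y$. By \eqref{eq_gamma} and the triangle inequality,
\begin{equation}\label{eq_two}
\frac d{dt}\Gamma_H(\mb y)\le\|\boldsymbol\xi\|_c,\qquad
\Gamma_{H\cup\{e\}}(\mb y)\le\Gamma_H(\mb y)+\|\mb y-P_e\mb y\|_c .
\end{equation}
For $e=\{i,j\}$, the last term equals $|y_i-y_j|/\sqrt{c_i+c_j}$.

Finally, put $\epsilon=(E_r/(\eta\delta))^{1/(1+\alpha)}$. Because $\alpha<1$, \eqref{eq_equiv} gives $\epsilon=o(d)$. Call a pair \emph{close} if $|y_i-y_j|\le\epsilon$ at some time in the window. Every cut is crossed by a close pair. Otherwise Lemma~\ref{lem_mono} and \eqref{eq_uc} would give $E_r-E_{r+1}>\eta\delta\epsilon^{1+\alpha}=E_r$. The close pairs therefore contain a spanning tree. Start with $H=\emptyset$, and add each pair of the tree to $H$ at a time when $|y_i-y_j|\le\epsilon$. Then \eqref{eq_two} gives
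\[
\|\mb y(t_{r+1})\|_c\le\Gamma_\emptyset(\mb y(t_r))+\int\|\boldsymbol\xi\|_c+O(\epsilon)\le\bigl(\sqrt{\rho(\mb c)}+o(1)\bigr)d .
\]
With \eqref{eq_equiv}, this proves (a).

(b) Write $P=P_{e_\ell}\cdots P_{e_1}$. In even windows, activate $e_1,\dots,e_\ell$ one at a time, each for a time $T/\ell$ with weight $\delta\ell/T$. In odd windows, use the reverse order. Then \eqref{eq_uc} holds. Restrict the state to a small $\ell_1$-ball about $\mb x^*$, which is invariant by Lemma~\ref{lem_mono}. While $\{i,j\}$ is active, $u=|y_i-y_j|$ satisfies $\dot u\le-2\mu\eta(\delta\ell/T)u^\alpha$. It reaches zero during the activation if initially $u^{1-\alpha}\le2(1-\alpha)\mu\eta\delta$. In a small enough ball, each activation thus balances its pair exactly.

By the implicit function theorem, balancing $e$ is a $C^1$ map of $\mb v$ whose derivative at $0$ is $P_e$. Two consecutive windows therefore act as $\mb v\mapsto P^*P\mb v+o(\|\mb v\|_c)$. On $\mb 1_n^\perp$, the operator $P^*P$ is positive semidefinite with largest eigenvalue $\sigma=\|P\|_c^2$. Write $\mb v=\mb v'+\mb v''$, with $\mb v'$ in the top eigenspace and $\mb v''$ orthogonal to it. The remaining eigenvalues are strictly below $\sigma$, so the cone $\|\mb v''\|_c\le\|\mb v'\|_c$ is invariant in a small enough ball. From a nonzero point of this cone, every two windows multiply $\|\mb v'\|_c$ by a positive factor $\sigma+o(1)$. By \eqref{eq_equiv} and the monotonicity of $E_r$, we get $E_r^{1/r}\to\sigma$.
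\end{proof}

\begin{theorem}\label{thm_value}
For every positive vector $\mb c$,
\[
\cos^2\frac\pi n\ \le\ \rho(\mb c)\ \le\ 1-\frac{\min_ic_i}{\max_ic_i}\,\lambda_{n+1}.
\]
If all $c_i$ are equal, then $\rho(\mb c)=\cos^2(\pi/n)$.
\end{theorem}
\begin{proof}
Take $f_i(u)=c_iu^2/2$ and $b=0$. Then $\mb x^*=0$, $2E=\|\mb y\|_c^2$, and balancing $e$ acts on $\mb y$ as $P_e$. The upper bound is Corollary~\ref{cor_pair}. Put $\chi=\cos(\pi/n)$.

For the lower bound, place the agents at positions $1,\dots,n$. An \emph{odd phase} balances the agents at positions $k,k+1$ for every odd $k<n$. It then swaps the positions of each such pair with probability $1/2$, independently of the past. An \emph{even phase} does the same for even $k$. Swaps occur only within pairs just balanced, so two consecutive phases of opposite parity always form a sweep.

Let $m_k$ be the expected total resource at positions $1,\dots,k$, so that $m_0=m_n=0$. Balancing conserves the total of a pair, and the swap divides it equally in expectation. A phase thus replaces $m_k$ by $(m_{k-1}+m_{k+1})/2$ for $k$ of its parity and leaves the other entries fixed. Choose the initial state with $m_k=\sin(k\pi/n)$ for even $k$ and $m_k=\chi\sin(k\pi/n)$ for odd $k$. The four phases odd, even, even, odd multiply this nonzero vector by $\chi^2$. After $r$ repetitions, $\|\mb m\|$ is a fixed positive multiple of $\chi^{2r}$. Every realization has undergone $2r$ sweeps, so it satisfies $\|\mb x\|=O(\rho(\mb c)^r)$ with a common constant. Hence $\rho(\mb c)\ge\chi^2$.

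Now let all $c_i$ be equal, say to $1$, and follow the sums \eqref{eq_s} through a sweep. By \eqref{eq_sort}, $\dot s_k=-q_k\le0$. As in Corollary~\ref{cor_pair}, each $g_k$ vanishes at some time, and at that time $2s_k=s_{k-1}+s_{k+1}$. Therefore
\[
0\le s_k^{\rm end}\le\tfrac12\bigl(s_{k-1}^{\rm start}+s_{k+1}^{\rm start}\bigr).
\]
The $(n-1)\times(n-1)$ matrix on the right has norm $\chi$, so every sweep multiplies $\|\mb s\|$ by at most $\chi$. Also, $\|\mb y\|_c^2=\sum_k(s_k-s_{k-1})^2$ lies between two positive multiples of $\|\mb s\|^2$. Applying $(P^*P)^r$ to a top eigenvector gives $\|P\|_c^{2r}=O(\chi^{2r})$. Thus $\|P\|_c\le\chi$ for every sweep $P$.
\end{proof}

\begin{rem}
These results identify what the signum term achieves. Take the linear law $\phi(u)=u$, the costs $\mu u^2/2$, and a fixed path with weights $\delta/T$. The slowest mode has factor $\exp(-2\eta\delta\mu\lambda_n)$ per window, which tends to $1$ as the links weaken. Any exponent $\alpha<1$ removes this dependence on $\eta\delta$. Further tuning, as proposed in \cite[Remark~1]{source}, may shorten the transient or help on a particular network, but it does not change the worst-case asymptotic factor.
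\end{rem}

\section{Examples}
We give three examples, all computed analytically. In each, $\theta>0$ is small enough that every activation balances its pair, as in the proof of Theorem~\ref{thm_exact}(b).

First, take $n=3$, $f_i(u)=u^2/2$, and $\mb x(0)=\theta(1,1,-2)$. Activate $\{1,2\}$ and then $\{2,3\}$ in even windows, and reverse the order in odd windows. Then $\mb x(t_1)=\theta(1,-\frac12,-\frac12)$ and $\mb x(t_2)=\mb x(0)/4$. So $E_r=4^{-r}E_0$ for all $r$, which attains the factor $\cos^2(\pi/3)$.

Next, we show that the asymptotic rate in \eqref{eq_rate} is sharp for large $n$ and $\kappa$. Consider a star whose center has curvature $1$ and whose $n-1$ leaves have curvature $1/\kappa$. Put $u_k=\theta\cos\frac{(2k-1)\pi}{2(n-1)}$ for $0\le k\le n-1$. With sums over $1\le k\le n-1$, we have $u_0=u_1$, $\sum u_k=0$, and $\sum(u_k-u_{k-1})^2=\lambda_{n-1}\sum u_k^2$. Give the center the marginal cost $u_0$ and leaf $k$ the marginal cost $u_k+(u_k-u_{k-1})/\kappa$. Balance the center with the leaves in order. Step $k$ leaves both agents at $u_k$ and lowers $\|\mb y\|_c^2$ by $(1+1/\kappa)(u_k-u_{k-1})^2$. The final value of $\|\mb y\|_c^2$, and hence the initial one, is at least $\kappa\sum u_k^2$. The relative decrease is therefore at most $(1+1/\kappa)\lambda_{n-1}/\kappa$.

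Let $\rho_{n,\kappa}$ be the supremum of $\rho(\mb c)$ over all $\mb c$ with $\max_ic_i\le\kappa\min_ic_i$. The star and Theorem~\ref{thm_value} give
\begin{equation}\label{eq_sandwich}
\frac{\lambda_{n+1}}\kappa\ \le\ 1-\rho_{n,\kappa}\ \le\ \min\Bigl\{\sin^2\frac\pi n,\ \Bigl(1+\frac1\kappa\Bigr)\frac{\lambda_{n-1}}\kappa\Bigr\}.
\end{equation}
In particular,
\[
1-\rho_{n,\kappa}=\frac{\pi^2}{\kappa n^2}\Bigl(1+O\Bigl(\frac1n+\frac1\kappa\Bigr)\Bigr).
\]

Finally, we show that the one-window bound in \eqref{eq_rate} is sharp for every $\kappa$ as $n$ grows. Put $y_k^0=\theta\cos((2j-1)\pi/n)$ for $k\in\{2j-1,2j\}$, $k\le n$. Let $f_k'$ be continuous and piecewise linear with $f_k'(0)=y_k^0$, with slope $L$ where $|f_k'-y_k^0|\le\pi\theta/n$, and with slope $\mu>0$ elsewhere. Take $b=0$ and $\mb x(0)=0$, so that $V_0=\theta^2(n/2+O(1))$. Activate the links $\{2j-1,2j\}$, which moves nothing, and then the links $\{2j,2j+1\}$. The differences across the latter are $2\theta\sin(\pi/n)\sin(2j\pi/n)\le2\pi\theta/n$. Each agent thus stays in its region of slope $L$, and
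\[
E_0-E_1=\frac{\theta^2}L\sin^2\frac\pi n\sum_{1\le j<n/2}\sin^2\frac{2j\pi}n=\frac{n\theta^2}{4L}\sin^2\frac\pi n .
\]
On the other hand, $E_0=\sum_k\int_{x_k^*}^0(f_k'(u)-\nu)\,du$. Keeping only the parts of slope $\mu$ and using the triangle inequality,
\[
E_0\ge\frac1{2\mu}\sum_k\Bigl(|y_k^0-\nu|-\frac{\pi\theta}n\Bigr)_+^2\ge\frac1{2\mu}\Bigl(\sqrt{V_0}-\frac{\pi\theta}{\sqrt n}\Bigr)_+^2=\frac{n\theta^2}{4\mu}\bigl(1+O(1/n)\bigr).
\]
Hence $1-E_1/E_0\le(1+O(1/n))\lambda_{n+1}/\kappa$. Since $L_0\to L$ as $\theta\to0$, this matches \eqref{eq_rate}.

\section{Conclusions}
This paper replaces the qualitative convergence theorem for signum-accelerated allocation by an exact connectivity condition, a global rate with an asymptotically sharp constant, and an exact characterization of the worst-case asymptotic factor. That factor is the one of exact pairwise balancing, and it equals $\cos^2(\pi/n)$ for equal curvatures. For unequal curvatures we have no closed form for \eqref{eq_rho}. For fixed $\kappa>1$ and large $n$, the two sides of \eqref{eq_sandwich} differ by the factor $\min\{\kappa,1+1/\kappa\}<1.62$. Closing this gap is one future direction. Vector-valued resources, for which the marginal costs cannot be sorted, are another.

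\begin{thebibliography}{99}
\bibitem{ho} Y.~C. Ho, L.~D. Servi, and R.~Suri, ``A class of center-free resource allocation algorithms,'' \emph{Large Scale Systems}, vol.~1, pp.~51--62, 1980.
\bibitem{xiao} L.~Xiao and S.~Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, vol.~129, no.~3, pp.~469--488, 2006.
\bibitem{cherukuri} A.~Cherukuri and J.~Cort\'es, ``Distributed generator coordination for initialization and anytime optimization in economic dispatch,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~3, pp.~226--237, 2015.
\bibitem{banjac} G.~Banjac, F.~Rey, P.~Goulart, and J.~Lygeros, ``Decentralized resource allocation via dual consensus ADMM,'' in \emph{American Control Conference}, 2019, pp.~2789--2794.
\bibitem{aybat} N.~S. Aybat and E.~Yazdandoost Hamedani, ``A distributed ADMM-like method for resource sharing over time-varying networks,'' \emph{SIAM J. Optim.}, vol.~29, no.~4, pp.~3036--3068, 2019.
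\bibitem{lakshmanan} H.~Lakshmanan and D.~P. de~Farias, ``Decentralized resource allocation in dynamic networks of agents,'' \emph{SIAM J. Optim.}, vol.~19, no.~2, pp.~911--940, 2008.
\bibitem{doan} T.~T. Doan and A.~Olshevsky, ``Distributed resource allocation on dynamic networks in quadratic time,'' \emph{Systems \& Control Letters}, vol.~99, pp.~57--63, 2017.
\bibitem{source} M.~Doostmohammadian and A.~Aghasi, ``Accelerated distributed allocation,'' arXiv:2401.15598, 2024.
\bibitem{fast} M.~Doostmohammadian, A.~Aghasi, M.~Pirani, E.~Nekouei, U.~A. Khan, and T.~Charalambous, ``Fast-convergent anytime-feasible dynamics for distributed allocation of resources over switching sparse networks with quantized communication links,'' arXiv:2012.08181, 2020.
\bibitem{first} M.~Doostmohammadian, A.~Aghasi, M.~Vrakopoulou, and T.~Charalambous, ``1st-order dynamics on nonlinear agents for resource allocation over uniformly-connected networks,'' arXiv:2109.04822, 2021.
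\bibitem{wang} L.~Wang and F.~Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, pp.~950--955, 2010.
\bibitem{scl} M.~Doostmohammadian, A.~Aghasi, M.~Vrakopoulou, H.~R. Rabiee, U.~A. Khan, and T.~Charalambous, ``Distributed delay-tolerant strategies for equality-constraint sum-preserving resource allocation,'' \emph{Systems \& Control Letters}, vol.~182, 105657, 2023.
\bibitem{pequito} M.~Doostmohammadian and S.~Pequito, ``Distributed allocation and resource scheduling algorithms resilient to link failure,'' arXiv:2510.18273, 2025.
\bibitem{learning} M.~Doostmohammadian, A.~A. Ghods, A.~Aghasi, Z.~R. Gabidullina, and H.~R. Rabiee, ``Using non-Lipschitz signum-based functions for distributed optimization and machine learning: Trade-off between convergence rate and optimality gap,'' arXiv:2608.01220, 2026.
\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, pp.~2506--2517, 2009.
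\bibitem{chazelle} B.~Chazelle and K.~Karntikoon, ``The $s$-energy and its applications,'' arXiv:2410.22341, 2024.
\bibitem{olshevsky} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
\bibitem{liu} J.~Liu, S.~Mou, A.~S. Morse, B.~D.~O. Anderson, and C.~Yu, ``Deterministic gossiping,'' \emph{Proc. IEEE}, vol.~99, no.~9, pp.~1505--1524, 2011.
\bibitem{shi} G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson, ``Finite-time convergent gossiping,'' arXiv:1206.0992, 2012.
\bibitem{hendrickx} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' arXiv:1102.2361, 2011.
\bibitem{martin} S.~Martin and A.~Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' arXiv:1105.2755, 2011.
\bibitem{rota} G.-C. Rota and G.~Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.
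\end{thebibliography}
\end{document}
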